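# On the One-Shot Overhead of Perceptual Video Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider causal, frame-by-frame compression under a mean squared-error (MSE) constraint and a perception loss function (PLF), based either on the joint distribution of the frames (PLF-JD) or on their marginals (PLF-FMD). For Markov sources, Salehkalaibar et al. showed that one-shot codes attain the information rate-distortion-perception (RDP) region with an overhead of $\log(R+1)+5$ bits per frame. Later work lowers the constant but keeps the growth in the rate $R$. We remove this growth. For frames in $\mathbb R^d$ with Wasserstein-Lipschitz dynamics, Markov or not, the entire region is attained within $\log d+\log\log(2\Lambda)+5.1$ bits per frame, where $\Lambda$ measures how the dynamics amplify past errors. This covers every convex PLF and includes perfect joint realism. For perfect joint realism we prove a matching converse, so that the worst-case overhead is $\log(1+\min\{R,\,d\log(2\Lambda)\})$ up to an absolute constant. For arbitrary sources and cumulative rates, the two PLFs behave differently. PLF-FMD always has a rate-independent overhead. Under PLF-JD the overhead can diverge, even for scalar frames, and does so as $\log\log(1/P)$ when the Wasserstein perception level $P$ tends to zero.

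## 1 Introduction

A low-latency video codec must describe each frame before it sees the next, and its output should look realistic. The limits of this task extend the RDP tradeoff of Blau and Michaeli [2]. For first-order Markov sources, Salehkalaibar, Phan, Chen, Yu and Khisti [1, Theorem 3] related the operational rate region $\mathcal R^o(\mathsf D,\mathsf P)$ to a mutual-information region $\mathcal R(\mathsf D,\mathsf P)$. For every $\mathsf R\in\mathcal R(\mathsf D,\mathsf P)$,
$$\mathsf R+\log(\mathsf R+1)+5\in\mathcal R^o(\mathsf D,\mathsf P)\subseteq\mathcal R(\mathsf D,\mathsf P).\tag{1}$$
The gap in (1) is unbounded as the distortion decreases, and it is the same for all PLFs and all source dynamics. We determine what the gap depends on. Our results are the following.

- *Overhead for a fixed representation.* Let $X'$ be a fresh sample from the posterior of the source $X$ given its representation $U$. We show that the logarithm need only be paid on $I(X;U)-I(X;X')$, and that this holds sequentially on every window of frames (Theorem 1). The result implies (1) without the Markov assumption.

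- *A rate-independent approximation of the whole region.* For Lipschitz dynamics, we replace $\log(\mathsf R+1)+5$ by $\log d+\log\log(2\Lambda)+5.1$, with no loss in distortion or perception (Theorem 2). Both logarithmic terms are necessary (Theorem 4 and Corollary 1).

- *Dependence on the choice of PLF.* For every scalar source, PLF-FMD costs at most $5.1$ extra bits per frame in cumulative rate (Theorem 3). Under PLF-JD, two scalar frames can already force $\log R_1-O(1)$ extra bits (Theorem 4).

### Related Work

*Sequential RDP coding.* Theis and Wagner [4] obtained a one-shot RDP coding theorem from the strong functional representation lemma (SFRL). The bound (1) applies that lemma frame by frame, and [5] carries it over to a self-adaptive PLF. Stavrou and He [6] bound the per-frame overhead of the sum rate by $\log(\bar R+3.4)+2$ under a conditional PLF, where $\bar R$ is the average rate. Without perception constraints, dithered quantization gives rate-independent gaps that are linear in $d$, both for a single vector [11, 12] and for zero-delay coding of Gaussian sources [13].

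*One-shot channel simulation.* The logarithmic overhead originates in [7, 8]. Li [9] found the asymptotically optimal constant in the SFRL. His bound improves the overhead in (1) to $\log(\mathsf R+4)+1.24$, and no SFRL stated in terms of mutual information alone can avoid the logarithm. Flamich, Hill, Alajaji and Linder [10] characterize the cost of simulation within a constant by a different quantity, the functional information, which may itself exceed the mutual information by a logarithm. Our Lemma 1 and the auxiliary level variable in Appendix A come from [9, 10]. We also use the factor-of-two property of posterior sampling [3] and a step-by-step coupling in the style of Marton [14]. The new steps are the resampling bound, the time-sharing argument that cancels the remaining logarithm, and the converse under joint realism.

## 2 System Model

The frames $X^T=(X_1,\dots,X_T)$ take values in $\mathbb R^d$ and have finite second moments. The shared randomness $K$ is independent of $X^T$ and includes any private randomness. At time $j$, the encoder sends $M_j=f_j(X^j,K)$ and the decoder outputs $\hat X_j=g_j(M^j,K)\in\mathbb R^d$. Given $(M^{j-1},K)$, the possible values of $M_j$ form a binary prefix-free set, and $\ell(M_j)$ denotes the length. All alphabets are standard Borel, and $\log$ has base 2.

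Fix $D_j\in(0,\infty)$ and $P_j\in[0,\infty]$. A reconstruction is *feasible* if, for all $j$, it satisfies $\mathbb E\|X_j-\hat X_j\|^2\le D_j$ and
$$\phi_j(P_{X^j},P_{\hat X^j})\le P_j\quad\text{(PLF-JD)}\qquad\text{or}\qquad \xi_j(P_{X_j},P_{\hat X_j})\le P_j\quad\text{(PLF-FMD)}.$$
The PLFs are nonnegative and vanish exactly when their arguments agree. We write 0-PLF-JD and 0-PLF-FMD for $\mathsf P=0$. A PLF is *convex* if it is convex in its second argument. The squared Wasserstein distance $W_2^2$ and all $f$-divergences are convex.

**Definition 1 (Operational region).** $\mathcal R^o(\mathsf D,\mathsf P)$ is the closure of the set of $\mathsf R$ for which some feasible code has $\mathbb E\,\ell(M_j)\le R_j$ for all $j$.

**Definition 2 (Information region).** A *representation* is a sequence $U^T$ such that $U_j\to(X^j,U^{j-1})\to X^T$ is a Markov chain and
$$I_j:=I(X^j;U_j\mid U^{j-1})<\infty$$
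for all $j$. It is feasible if some reconstruction $\hat X_j=\eta_j(U^j)$ is feasible. The region $\mathcal R(\mathsf D,\mathsf P)$ is the closure of the set of $\mathsf R$ with $R_j\ge I_j$ for all $j$, for some feasible representation.

For Markov sources this is the region in (1); see [1, Lemma 1]. The inclusion $\mathcal R^o\subseteq\mathcal R$ holds for every source: take $U_j=(M_j,K)$ and use $\mathbb E\,\ell(M_j)\ge H(M_j\mid M^{j-1},K)\ge I_j$.

## 3 Rate Analysis for a Fixed Representation

Fix a representation and a window $1\le a\le b\le T$. Let $X'=(X'_1,\dots,X'_b)$ be a conditionally independent copy of $X^b$ given $U^b$. Define
$$\Gamma_{a,b}:=I(X^b;X'\mid U^{a-1}),\qquad \Delta_{a,b}:=I(X^b;U_a,\dots,U_b\mid X',U^{a-1}).$$
Since $X^b\to U^b\to X'$ is a Markov chain, the chain rule gives
$$\Gamma_{a,b}+\Delta_{a,b}=I_a+\dots+I_b.\tag{2}$$
Thus $\Delta_{a,b}$ is the information lost when the representation is replaced by one posterior sample. Put
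$$\psi(t):=\log(t+2)+3.4 .$$

**Theorem 1.** *For every source and representation, there is a code whose decoder obtains $U_j$ at time $j$, with exactly the prescribed law of $(X^T,U^T)$, such that for every window of length $s=b-a+1$,*
$$\sum_{j=a}^b\mathbb E\,\ell(M_j)\le\sum_{j=a}^bI_j+s\,\psi\!\left(\frac{\Delta_{a,b}}{s}\right).\tag{3}$$

*Proof:* See Appendix A.

Take $a=b=j$ and use $\Delta_{j,j}\le I_j$. The overhead is then at most $\psi(R_j)\le\log(R_j+1)+4.4$, so Theorem 1 contains (1).

**Remark 1 (Side information).** The proof is unchanged if every law is conditioned on a variable $C$ known at both terminals. For one frame, it simulates any channel $P_{U|XC}$ with expected length at most
$$I(X;U\mid C)+\psi\big(I(X;U\mid C)-I(X;X'\mid C)\big),\tag{4}$$
where $X'$ is a conditionally independent copy of $X$ given $(U,C)$.

## 4 Rate-Distortion-Perception Region

The upper bounds in this section share one expression. For $\gamma\ge1$, let
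$$c(d,\gamma):=\psi\Big(\frac d2\log(1+2\gamma)\Big).$$

### 4.1 Per-Frame Rates for Lipschitz Sources

Let $\mu_j(x^{j-1})$ be a version of the law of $X_j$ given $X^{j-1}=x^{j-1}$.

**Definition 3 (Amplification factor).** A source is *Lipschitz* with constants $\kappa_{j,i}\ge0$ if, for each $j$,
$$W_2\big(\mu_j(x^{j-1}),\mu_j(y^{j-1})\big)\le\sum_{i<j}\kappa_{j,i}\|x_i-y_i\|$$
for all $x^{j-1},y^{j-1}$ in a set of full $P_{X^{j-1}}$-measure. Its amplification factor at $\mathsf D$ is
$$\Lambda:=\max_j\frac{r_j}{\sqrt{D_j}},\qquad\text{where } r_j:=\sqrt{D_j}+\sum_{i<j}\kappa_{j,i}\,r_i .$$

**Theorem 2.** *Consider a Lipschitz source and a convex PLF-JD or PLF-FMD. For every $\mathsf R\in\mathcal R(\mathsf D,\mathsf P)$,*
$$\mathsf R+c(d,2\Lambda^2)\in\mathcal R^o(\mathsf D,\mathsf P)\subseteq\mathcal R(\mathsf D,\mathsf P).$$
*Moreover, $c(d,2\Lambda^2)\le\log d+\log\log(2\Lambda)+5.1$.*

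*Proof:* See Appendix B.

As an example, let $X_j=F(X_{j-1})+N_j$, where $F$ is $\kappa$-Lipschitz and the independent noises $N_j$ have arbitrary laws of finite variance. Take equal distortions. If $\kappa<1$, then $\Lambda\le1/(1-\kappa)$, so the overhead is bounded uniformly in the rate, the perception level and the horizon. For scalar frames and $\kappa=0.99$, it is below $6.7$ bits. If $\kappa=1$, then $\Lambda=T$, and the horizon enters only through $\log\log(2T)$.

### 4.2 Cumulative Rates for General Sources

We now drop all assumptions on the dynamics and count the bits spent up to each time.

**Theorem 3.** *Consider any source, in either of the following settings:*

*(a) a convex PLF-FMD, with $\gamma=2$;*

*(b) PLF-JD with $\phi_j=W_2^2$ and all $P_j>0$, with $\gamma=\max\{1,\ \max_j(D_1+\dots+D_j)/P_j\}$.*

*For every $\mathsf R\in\mathcal R(\mathsf D,\mathsf P)$, there is $\mathsf R'\in\mathcal R^o(\mathsf D,\mathsf P)$ such that*
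$$\sum_{j\le b}R'_j\le\sum_{j\le b}R_j+b\,c(d,\gamma),\qquad b=1,\dots,T.$$

*Proof:* See Appendix C.

**Remark 2 (Sum rate).** If only $b=T$ is required, convexity is unnecessary, and part (a) also covers the PLFs of [5, 6]; see Appendix C. Under MSE, the overhead $\log(\bar R+3.4)+2$ in [6, Theorem 1] can therefore be replaced by $c(d,2)\le\log d+5.1$.

### 4.3 Lower Bounds on the Overhead

**Theorem 4.** *There is an absolute constant $C$ such that the following hold for all integers $d,k,T\ge1$. Here $\mathcal R(\mathsf D,0)$ refers to 0-PLF-JD.*

*(a) There are a two-frame source in $\mathbb R^d$, distortions $\mathsf D$ and a point $\mathsf R\in\mathcal R(\mathsf D,0)$, with*
$$\Lambda\le C2^k,\qquad D_1+D_2\le2d4^k,\qquad R_1,R_2\le dk,$$
*such that every code meeting $\mathsf D$ and $W_2^2(P_{X^2},P_{\hat X^2})\le(2dk)^{-2}$ has*
$$\mathbb E\,\ell(M_1)\ge R_1+\log(dk)-C .$$

*(b) There are a source with $T$ i.i.d. frames in $\mathbb R^d$ (so $\Lambda=1$), distortions $\mathsf D$ and a point $\mathsf R\in\mathcal R(\mathsf D,0)$ with $R_j\le d$, such that every 0-PLF-FMD code meeting $\mathsf D$ has $\mathbb E\,\ell(M_j)\ge R_j+\log d-C$ for all $j$.*

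*Proof:* See Appendix D.

**Corollary 1.** *Let $\Lambda_0\ge1$ and $R_0\ge0$. Let $c^\star$ be the least nonnegative number such that $\mathsf R+c^\star\in\mathcal R^o(\mathsf D,0)$ under 0-PLF-JD for all Markov sources in $\mathbb R^d$, all $\mathsf D$ with $\Lambda\le\Lambda_0$, and all $\mathsf R\in\mathcal R(\mathsf D,0)$ with $\max_jR_j\le R_0$. Then*
$$c^\star=\log\big(1+\min\{R_0,\ d\log(2\Lambda_0)\}\big)+O(1),$$
*where the $O(1)$ term is bounded by an absolute constant.*

*Proof:* See Appendix D.

With $d=1$, Theorem 4(a) shows that the logarithm in (1) cannot be removed for general sources under 0-PLF-JD. By Theorem 3(a), the same sources have bounded cumulative overhead under PLF-FMD. The cause is the error permanence identified in [1]: the fine detail of $\hat X_1$ dictates which second frames are realistic.

Theorem 4 also shows that Theorem 3 is sharp up to a constant. Part (b) matches Theorem 3(a). In part (a), the levels $P_1=P_2=(2dk)^{-2}$ give $\gamma\le8d^3k^24^k$. Hence $c(d,\gamma)\le\log(dk)+O(1)$ whenever $k\ge\log d$, which matches Theorem 3(b).

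## 5 Conclusions

For Lipschitz sources, the information RDP region describes one-shot causal coding to within a number of bits that does not grow with the rate. Under perfect joint realism, we determined the worst case of this number up to an absolute constant. For general sources, the choice of PLF decides whether a rate-independent bound on the cumulative overhead exists.

## Appendix A: Rate Analysis for a Fixed Representation

We need two known facts and include their short proofs. The first is the singular-channel case of [10, Theorem 1].

**Lemma 1.** *Let $C$ be known at both terminals, and let $\nu_c=Q_c\otimes\mathrm{Leb}$, where $Q_c$ is a probability kernel. Suppose that, given $(X,C)=(x,c)$, the law of $V$ is the restriction of $\nu_c$ to a set $\mathcal A(x,c)$ of measure one, depending measurably on $(x,c)$. Then $V$ can be simulated exactly with expected length at most $I(X;V\mid C)+\log e+1$.*

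*Proof:* Condition on $C=c$ and let $p(v)=\Pr(v\in\mathcal A(X,c))$. This is the $\nu_c$-density of $V$, so the mutual information equals $\mathbb E\log(1/p(V))$.

From fresh shared randomness, generate a Poisson process $\{(v_i,t_i)\}$ with intensity $\nu_c\otimes\mathrm{Leb}_{(0,\infty)}$. Among the points with $v_i\in\mathcal A(X,c)$, the encoder selects the one with the smallest $t_i$. The selected $v_i$ has the required law, and the selected $t_i$ is exponential with mean one.

Give point $i$ the weight $w_i=p(v_i)e^{-t_i}$, so that $\mathbb E\sum_iw_i=1$. A Shannon code for the normalized weights assigns point $i$ a length of at most $1+\log\sum_lw_l-\log w_i$. Taking expectations at the selected point and using Jensen's inequality proves the claim. ∎

**Lemma 2.** *If $L,L'$ are i.i.d. real variables with a bounded density, then, in nats, $h(L)\le2+\ln\big(\tfrac12\mathbb E|L-L'|\big)$.*

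*Proof:* Let $F$ and $q$ be the distribution function and the density. Then
$$\tfrac12\mathbb E|L-L'|=\int F(1-F)\ge\mathbb E\,\frac{F(L)(1-F(L))}{q(L)}.$$
Take logarithms, apply Jensen's inequality, and use $\mathbb E\ln F(L)=\mathbb E\ln(1-F(L))=-1$. ∎

*Proof of Theorem 1.*

**The code.** Since $I_j<\infty$, the kernel $P_{U_j|X^jU^{j-1}}$ has a density $q_j(\cdot\mid X^j,U^{j-1})$ with respect to $P_{U_j|U^{j-1}}$. Let $E_1,\dots,E_T$ be i.i.d. exponentials of mean one, independent of $(X^T,U^T)$. Set
$$L_j=\ln q_j(U_j\mid X^j,U^{j-1})-E_j,\qquad V_j=(U_j,e^{L_j}).$$
Given $(X^T,V^{j-1})$, the law of $V_j$ is $P_{U_j|U^{j-1}}\otimes\mathrm{Leb}$ restricted to
$$\{(u,y):0<y<q_j(u\mid X^j,U^{j-1})\}.$$
Apply Lemma 1 at each time $j$, with input $X^j$ and $C=V^{j-1}$. This reproduces the law of $(X^T,V^T)$, and
$$\mathbb E\,\ell(M_j)\le I(X^j;V_j\mid V^{j-1})+\log e+1 .$$

**Summing over a window.** Fix $a\le b$. Write $X=X^b$ and $U_a^b=(U_a,\dots,U_b)$. By causality and the chain rule,
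$$\sum_{j=a}^bI(X^j;V_j\mid V^{j-1})=I(X;U_a^b\mid U^{a-1},L^{a-1})+\sum_{j=a}^bI(X;L_j\mid U^b,L^{j-1}).$$
The first term is at most $I(X;U_a^b\mid U^{a-1})=\sum_{j=a}^bI_j$, because $L^{a-1}\to(X,U^{a-1})\to U_a^b$ is a Markov chain. The $L_j$ are independent given $(X,U^b)$. Hence the $j$th term of the last sum is at most $I(X;L_j\mid U^b)=h(L_j\mid U^b)-\log e$. Therefore
$$\sum_{j=a}^b\mathbb E\,\ell(M_j)\le\sum_{j=a}^b\big(I_j+h(L_j\mid U^b)+1\big).\tag{5}$$

**Resampling.** This step is in nats. With a fresh exponential $E'_j$, let
$$L'_j=\ln q_j(U_j\mid X'_1,\dots,X'_j,U^{j-1})-E'_j.$$
Then $L_j$ and $L_j'$ are i.i.d. given $U^b$, with density at most one. By the symmetry between $X$ and $X'$,
$$\delta_j:=I(X';U_j\mid X,U^{j-1})=I(X;U_j\mid X',U^{j-1}),\qquad\sum_{j=a}^b\delta_j=\Delta_{a,b}.$$
Since $I(X,X';U_j\mid U^{j-1})=I_j+\delta_j$ is finite, $P_{U_j|XX'U^{j-1}}$ has a density $\bar q_j$ with respect to $P_{U_j|U^{j-1}}$. Evaluate the densities at the random variables, and put
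$$\alpha=\ln\frac{\bar q_j}{q_j},\qquad \Theta=\ln\bar q_j-L_j=\alpha+E_j .$$
By causality, $q_j$ is also the density of $U_j$ given $(X,U^{j-1})$. Hence $\mathbb E\alpha=\delta_j$ and $\mathbb Ee^{-\alpha}\le1$. The inequality $1-x\le1/(4x)$ for $x>0$ gives
$$\Pr(\Theta<y)=\mathbb E(1-e^{\alpha-y})_+\le e^y/4 .$$
Integrating over $y<\ln2$ yields $\mathbb E(\ln2-\Theta)_+\le\frac12$. Since $\mathbb E\Theta=\delta_j+1$, we obtain
$$\mathbb E|\Theta-\ln2|\le\delta_j+2-\ln2 .$$
The same bound holds for $\Theta'=\ln\bar q_j-L'_j$, and $L_j-L'_j=\Theta'-\Theta$. Thus $\frac12\mathbb E|L_j-L'_j|\le\delta_j+2-\ln2$. Lemma 2, applied given $U^b$, and Jensen's inequality now give
$$h(L_j\mid U^b)\le2+\ln(\delta_j+2-\ln2).$$

With both $h$ and $\delta_j$ expressed in bits, this implies $h(L_j\mid U^b)\le\log(\delta_j+2)+2.36$. Substituting into (5) and using the concavity of $\psi$ proves (3). ∎

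## Appendix B: Per-Frame Rates for Lipschitz Sources

We time-share between the code of Theorem 1 and a second code whose rate is close to $\Gamma_{j,j}$. When $\Delta_{j,j}$ is large, occasional use of the second code saves enough bits to cancel the logarithm.

**Lemma 3.** *Let $X,X'$ be tuples of frames, jointly distributed with $C$. For $i$ in a set of $s$ indices, suppose that $\mathbb E\|X_i-X'_i\|^2\le\theta\varepsilon_i$, and let $Y_i=X_i+Z_i$. Here the $Z_i\sim\mathcal N(0,\frac{\varepsilon_i}{d}\mathrm{Id})$ are independent of each other and of $(X,C)$. Then*
$$I(X;Y\mid C)\le I(X;X'\mid C)+s\,\frac d2\log(1+\theta).$$

*Proof:* Neither side depends on the joint law of $Z$ and $X'$, so we may take $Z$ independent of $(X,X',C)$. We have $I(X;Y\mid C)\le I(X;X'\mid C)+I(X;Y\mid X',C)$. The last term is at most $\sum_i[h(Y_i-X'_i)-h(Z_i)]$. Since $\mathbb E\|Y_i-X_i'\|^2\le(1+\theta)\varepsilon_i$, the Gaussian maximum-entropy bound finishes the proof. ∎

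To apply Lemma 3, we use the fact that a posterior sample has exactly twice the minimum MSE [3]. In particular, for a feasible representation, the copy $X'$ of Section 3 satisfies
$$\mathbb E\|X_j-X'_j\|^2\le2D_j,\qquad j\le b.\tag{6}$$

**Lemma 4.** *Fix $J\ge0$ and let $\beta=\psi'(J)/(1+\psi'(J))$. Suppose that two codes have expected lengths on a window of $s$ frames of at most*
$$\Gamma+\Delta+s\psi(\Delta/s)\qquad\text{and}\qquad\Gamma+sJ+s\psi(J),$$
*respectively. Run the second code with probability $\beta$ and the first otherwise, using one shared coin for the whole video. The expected length on the window is then at most $\Gamma+\Delta+s\psi(J)$. If both codes are feasible and the PLF is convex, the resulting code is feasible.*

*Proof:* Concavity gives $s\psi(\Delta/s)\le s\psi(J)+\psi'(J)(\Delta-sJ)$. The expected length is therefore at most
$$\Gamma+\Delta+s\psi(J)+\big((1-\beta)\psi'(J)-\beta\big)(\Delta-sJ),$$
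and the last coefficient is zero. The distortions and the output law are the corresponding mixtures, which gives feasibility. ∎

*Proof of Theorem 2.* Fix a feasible representation, and set
$$\varepsilon_j=\frac{D_j}{2\Lambda^2},\qquad J=\frac d2\log(1+4\Lambda^2),\qquad Q_j=I(X_j;X_j+Z_j\mid X^{j-1}),$$
where $Z_j\sim\mathcal N(0,\frac{\varepsilon_j}d\mathrm{Id})$ is independent noise.

**A predictive code with 0-PLF-JD.** Suppose that $\hat X^{j-1}$ is known at both terminals and has the law of $X^{j-1}$. Step $j$ uses fresh randomness and proceeds as follows.

1. The encoder takes a $W_2$-optimal coupling of $\mu_j(X^{j-1})$ and $\mu_j(\hat X^{j-1})$. It draws $A_j$ from the conditional law of the second coordinate given that the first equals $X_j$. Optimal couplings can be chosen measurably in their marginals [15, Corollary 5.22]. For $j=1$, this gives $A_1=X_1$.
2. The channel $Y_j=A_j+Z_j$ is simulated as in Remark 1, with $C=\hat X^{j-1}$.
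3. Using shared randomness, both terminals draw $\hat X_j$ from the law of $A_j$ given $(Y_j,\hat X^{j-1})$.

Given $X^{j-1}$ and the randomness of earlier steps, $X_j$ has law $\mu_j(X^{j-1})$. So $(X_j,A_j)$ follows the chosen coupling, and $(\hat X^{j-1},A_j)$ has the law of $X^j$. By step 3, so does $\hat X^j$. The code therefore satisfies 0-PLF-JD, and hence also 0-PLF-FMD.

**Distortion.** Since $\hat X_j$ is a posterior sample of $A_j$,
$$\mathbb E\|A_j-\hat X_j\|^2\le2\,\mathbb E\|A_j-Y_j\|^2=2\varepsilon_j .\tag{7}$$
Let $\sigma_j=(\mathbb E\|X_j-\hat X_j\|^2)^{1/2}$. Minkowski's inequality and Definition 3 give
$$\sigma_j\le\frac{\sqrt{D_j}}\Lambda+\sum_{i<j}\kappa_{j,i}\sigma_i .$$
By induction, $\sigma_j\le r_j/\Lambda\le\sqrt{D_j}$. The code is feasible.

**Rate.** We have $I(A_j;Y_j\mid\hat X^{j-1})=Q_j$. By (7) and Lemma 3 with $\theta=2$, the argument of $\psi$ in (4) is at most $\frac d2\log3\le J$. Frame $j$ therefore costs at most $Q_j+\psi(J)$ bits.

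We compare $Q_j$ with the given representation. Causality implies the Markov chain $U^{j-1}\to X^{j-1}\to X_j$, so
$$Q_j=I(X_j;X_j+Z_j\mid X^{j-1},U^{j-1})\le I(X^j;X_j+Z_j\mid U^{j-1})\le\Gamma_{j,j}+J .$$
The last step uses (6) and Lemma 3, with $C=U^{j-1}$ and $\theta=4\Lambda^2$.

**Time-sharing.** Apply Lemma 4 to the code of Theorem 1 and the predictive code, on each window $a=b=j$. The same $\beta$ serves all frames. By (2), the result is a feasible code with $\mathbb E\,\ell(M_j)\le I_j+\psi(J)$ for every $j$. Since $\psi(J)=c(d,2\Lambda^2)$, taking closures proves the inclusion. Finally,
$$J+2\le d\log(\sqrt5\Lambda)+2\le3.17\,d\log(2\Lambda),$$
and $\log3.17+3.4<5.1$. ∎

## Appendix C: Cumulative Rates for General Sources

*Proof of Theorem 3.* Fix a feasible representation. Let $\varepsilon_j=D_j/\gamma$ and $J=\frac d2\log(1+2\gamma)$. As a second code, apply Theorem 1 to the representation $Y_j=X_j+Z_j$, with noise as in Lemma 3.

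A posterior sample given $Y^b$ has error at most $2\varepsilon_j$ in each frame $j\le b$. By (2) and Lemma 3, the quantity $\Delta_{1,b}$ of this Gaussian representation is at most $b\frac d2\log3\le bJ$. Lemma 3 and (6) also give $I(X^b;Y^b)\le\Gamma_{1,b}+bJ$, where $\Gamma_{1,b}$ belongs to the original representation. So the second code spends at most
$$\Gamma_{1,b}+bJ+b\psi(J)$$
bits on the first $b$ frames.

It remains to choose a feasible decoder for the second code.

- In case (a), draw $\hat X_j$ from the law of $X_j$ given $Y_j$. The marginals are exact, and the distortion is at most $2\varepsilon_j=D_j$.
- In case (b), output $\hat X_j=Y_j$. The distortion is $\varepsilon_j\le D_j$, and $W_2^2(P_{X^j},P_{Y^j})\le\sum_{i\le j}\varepsilon_i\le P_j$.

Apply Lemma 4 to all windows $[1,b]$. This proves the claim when $R_j\ge I_j$ for all $j$. For $\mathsf R$ in the closure, pass to a convergent subsequence of the resulting bounded tuples $\mathsf R'$. ∎

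*Proof of Remark 2.* Use the first code if $\Delta_{1,T}\le TJ$, and the second otherwise. In either case the total length is at most $\sum_jI_j+T\psi(J)$, and no mixing occurs. The PLFs of [5, 6] depend only on the law of $(X^T,\hat X^T)$, which the first code preserves. They vanish when $(\hat X^{j-1},\hat X_j)$ and $(\hat X^{j-1},X_j)$ have the same law. The second code achieves this, with distortion at most $2\varepsilon_j$, by drawing $\hat X_j$ from the law of $X_j$ given $(Y_j,\hat X^{j-1})$. ∎

## Appendix D: Lower Bounds on the Overhead

As in the tightness example of [8], we use a test channel whose information density is spread over many values. We realize it with a random tree code. Write $\mathrm{wt}$ for Hamming weight, and let $z=\sqrt2-1$ and $\lambda=\log(1/z)$. All implied constants are absolute.

### D.1 A Code with a Flat Weight Spectrum

**Lemma 5.** *There is a constant $C_0\ge1$ with the following property. Let $m$ be a sufficiently large power of two, $N=4m^2$ and $n=2m^2+\log m$. Then some $G\in\mathbb F_2^{n\times N}$ satisfies*
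$$a_w:=z^w\,\#\{u:\mathrm{wt}(uG)=w\}\le C_0\ \text{ for all }w,\qquad \Xi:=\sum_wa_w\ge N/8 .$$

*Proof:* Split $u$ into blocks of lengths $b_1=\dots=b_m=m$ and $b_{m+1}=m^2+\log m$. Split the codeword into blocks of lengths $2n_h$, where $n_1=\dots=n_m=m$ and $n_{m+1}=m^2$. Block $h$ of $uG$ is obtained by multiplying the first $h$ blocks of $u$ by a uniformly random matrix. These matrices are independent. Let $a_{i,w}$ be the contribution to $a_w$ of the vectors $u$ whose first nonzero block is block $i$.

**Means.** For such $u$, the word $uG$ vanishes before block $i$ and is uniform on the remaining $N_i=2m^2+2m(m+1-i)$ coordinates. There are $(1-2^{-b_i})\,m\,2^{N_i/2}$ such vectors. Since $1+z=\sqrt2$,
$$\mathbb Ea_{i,w}=(1-2^{-b_i})\,m\,B(N_i,w),$$
where $B(M,\cdot)$ is the binomial law with $M$ trials and parameter $p=z/(1+z)$. In particular, $\sum_{i,w}\mathbb Ea_{i,w}\ge m^2/2=N/8$.

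For fixed $w$, the sequence $M\mapsto B(M,w)$ is unimodal, has sum $1/p$, and is $O(1/m)$ for $M\ge2m^2$. The $N_i$ are spaced $2m$ apart. Except for at most two indices near the mode, $B(N_i,w)$ is at most the average of the next $2m$ terms towards the mode, and these groups of terms are disjoint. Hence $\sum_iB(N_i,w)=O(1/m)$, and $\sum_i\mathbb Ea_{i,w}=O(1)$ uniformly in $w$.

**Variances.** Take $u,u'$ with first nonzero block $i$. Let $h$ be the first block in which they differ, with $h=m+2$ if $u=u'$. Their codewords agree before block $h$. From block $h$ onwards they are independent, because distinct nonzero binary vectors are linearly independent.

Pairs with $h=i$ therefore contribute no covariance. For $h>i$, bound the covariance by $\mathbb Ez^{\mathrm{wt}(uG)+\mathrm{wt}(u'G)}$. With $\rho=(1+z^2)^2/2<0.7$, the sum over the pairs with a given $h$ is at most
$$\prod_{i\le g<h}2^{b_g}(\rho/2)^{n_g}\prod_{g\ge h}4^{b_g-n_g}\le m^2\rho^m .$$
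Thus $\mathrm{Var}(a_{i,w})\le(m+1)m^2\rho^m$. There are $(m+1)(N+1)$ pairs $(i,w)$, so for large $m$ some $G$ has
$$\sum_{i,w}|a_{i,w}-\mathbb Ea_{i,w}|\le1.$$
Adding the contribution $1$ of $u=0$ proves both claims. ∎

Fix this $G$. Let $u$ be uniform on $\mathbb F_2^n$, and let $v$ be independent of $u$ with probability mass function $z^{\mathrm{wt}(vG)}/\Xi$. Set
$$\bar w=\mathbb E\,\mathrm{wt}(vG),\qquad R^*=I(u;u+v)=n-\lambda\bar w-\log\Xi\le N .$$
Each value of $\mathrm{wt}(vG)$ has probability at most $8C_0/N$. Hence $N/\bar w=O(1)$ for large $m$.

**Lemma 6.** *Let $K'$ be independent of $u$, and let the codeword $\hat c$ be a function of $(u,K')$. If $\mathbb E\,\mathrm{wt}(uG-\hat c)\le\bar w+2$, then*
$$H(\hat c\mid K')\ge R^*+\log N-O(1).$$

*Proof:* Given $(K',\hat c)$, the vector $u$ is uniform on a set $\mathcal B$, and $H(\hat c\mid K')=n-\mathbb E\log|\mathcal B|$. By linearity, the number of $u$ with $\lambda\,\mathrm{wt}(uG-\hat c)\le t$ equals
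$$\sum_{\lambda w\le t}a_w2^{\lambda w}\le2C_02^t.$$
It follows that
$$\Pr\big(\log|\mathcal B|-\lambda\,\mathrm{wt}(uG-\hat c)\ge y\big)\le2C_02^{-y}.$$
Integrating over $y\ge0$ gives $\mathbb E\log|\mathcal B|\le\lambda\bar w+O(1)$. Now use $\log\Xi\ge\log N-3$. ∎

### D.2 Proof of Theorem 4

If $dk$ in part (a), or $d$ in part (b), is below an absolute threshold, take a constant source with $D_j=1$ and $\mathsf R=0$, and enlarge $C$. Otherwise Lemma 5 applies.

**Part (a): the source.** Choose $N=4m^2$ with $dk/4<N\le dk$. Pad a codeword $c$ with zeros to $dk$ bits, cut it into $d$ groups of $k$ bits, and read each group as an integer. This defines $\varphi(c)\in\mathbb Z^d$, with
$$\mathrm{wt}(c-c')/k\le\|\varphi(c)-\varphi(c')\|^2\le d4^k .$$
Let $c=uG$, and let $S$ be uniform on $\{1,\dots,N\}$ and independent of $(u,v)$. Define
$$X_1=\varphi(c),\qquad X_2=(2S+c_S,0,\dots,0),\qquad D_1=d4^k,\qquad D_2=\bar w/N\le1 .$$
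Coupling with the same $S$ gives
$$W_2^2\big(\mu_2(\varphi(c)),\mu_2(\varphi(c'))\big)\le\mathrm{wt}(c-c')/N.$$
So we may take $\kappa_{2,1}^2=k/N\le4/d$, and $\Lambda=1+\kappa_{2,1}\sqrt{D_1/D_2}=O(2^k)$.

Take the representation $U_1=c+vG$ and $U_2=S$, with reconstructions
$$\hat X_1=\varphi(U_1),\qquad\hat X_2=(2S+(U_1)_S,0,\dots,0).$$
They meet $\mathsf D$. They satisfy 0-PLF-JD because $u+v$ is uniform and independent of $S$. Therefore $\mathsf R=(R^*,\log N)\in\mathcal R(\mathsf D,0)$.

**Part (a): the converse.** Consider any code as in the statement. Couple its output with a copy $(X_1^*,X_2^*)$ of the source so that the mean squared distance is at most $1/(4N^2)$. Let $\hat c$ be a codeword with $\varphi(\hat c)$ nearest to $\hat X_1$. Let $\hat y$ be an integer nearest to the first coordinate of $\hat X_2$.

By Markov's inequality, outside an event of probability at most $1/N^2$, the output lies at distance less than $1/2$ from the integer point $(X_1^*,X_2^*)$. In that case $\hat y=2i+\hat c_i$ for some $i$. If also $\hat y=2S+c_S$, then $i=S$ and $\hat c_S=c_S$.

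The rounding error of $\hat y$ is at most $\|\hat X_2-X_2^*\|$, whose $L^2$ norm is at most $1/(2N)$. Hence
$$\Pr(\hat c_S\ne c_S)\le\mathbb E(\hat y-2S-c_S)^2+\frac1{N^2}\le\Big(\sqrt{D_2}+\frac1{2N}\Big)^2+\frac1{N^2}\le\frac{\bar w+2}N .$$
By causality, $\hat c$ is a function of $(u,K)$, so $S$ is independent of $(c,\hat c)$. The left side thus equals $\mathbb E\,\mathrm{wt}(c-\hat c)/N$. Lemma 6 gives
$$\mathbb E\,\ell(M_1)\ge H(\hat c\mid K)\ge R^*+\log(dk)-O(1).$$

**Part (b).** Choose $d/4<N\le d$, and let $(u_j,v_j)$ be i.i.d. copies of $(u,v)$. Let $X_j=u_jG$, regarded as a zero-padded vector in $\{0,1\}^d$, and let $D_j=\bar w$. The representation $U_j=\hat X_j=(u_j+v_j)G$ shows that $(R^*,\dots,R^*)\in\mathcal R(\mathsf D,0)$.

Under 0-PLF-FMD, every $\hat X_j$ is almost surely a codeword, so squared error equals Hamming distance. Apply Lemma 6 with $K'=(K,X^{j-1})$, and use $\mathbb E\,\ell(M_j)\ge H(\hat X_j\mid K,X^{j-1})$. ∎

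### D.3 Proof of Corollary 1

Theorems 1 and 2 give $c^\star\le\min\{\psi(R_0),c(d,2\Lambda_0^2)\}$, which is the upper bound.

For the lower bound we may assume $R_0\ge1$. A source of dimension $d'\le d$ can be padded with zeros, and every two-frame source is Markov. Let $C$ be the constant of Theorem 4.

If $\Lambda_0<2C$, use Theorem 4(b) in dimension $\min\{d,\lfloor R_0\rfloor\}$. Otherwise, use Theorem 4(a) in dimension $d'$, with
$$k=\min\{\lfloor\log(\Lambda_0/C)\rfloor,\lfloor R_0\rfloor\},\qquad d'=\min\{d,\lfloor R_0/k\rfloor\}.$$
Then $\Lambda\le\Lambda_0$ and $d'k\le R_0$. Also, $d'k$ is at least an absolute constant times $\min\{R_0,d\log(2\Lambda_0)\}$, which gives the lower bound. ∎

## Appendix E: Limitations

As in [1], the codes use unlimited shared randomness, and we do not address their complexity. The additive constants are not optimized. At rates below a constant multiple of $d\log(2\Lambda)$, the bound obtained from [9] is numerically smaller than ours; Corollary 1 shows that only a constant can be gained in that range. For non-Lipschitz sources under PLF-FMD, our rate-independent bound concerns cumulative rates only. Theorem 3(b) is shown to be sharp only when $\gamma$ exceeds a fixed power of $d$.
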